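# Memory and Sample Complexity of One-Pass Q-Learning for Optimal Stopping Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least squares Q-learning algorithm of Yu and Bertsekas for discounted optimal stopping stores its entire trajectory. Its counterpart for policy evaluation stores $O(s^2)$ numbers, where $s$ is the number of features. We show that this overhead cannot be removed without a statistical loss. Let $H=1/(1-\alpha)$ be the horizon. For large $s$ and integers $s^{17}\le H\le 2^{\sqrt s}$, we construct stopping problems with exactly linear Q-factors on which every one-pass algorithm with at most $H/s^{17}$ bits needs $\Omega(s/\log^2H)$ times as many transitions as least squares Q-learning.

Two algorithms show that the dependence of the memory on $H$, and of the loss on $s$, is essentially sharp. For bounded, well-conditioned features and bounded fitted Q-factors and stopping costs, $H\cdot\mathrm{poly}(s)$ stored transitions reproduce the batch solution to fixed accuracy on any trajectory that returns to its initial state. Under a strong monotonicity and noise condition on blocks of data, $s^2$ bits suffice at the price of $s$ times as many blocks, both up to logarithmic factors.

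## 1 Introduction

In an optimal stopping problem, one observes a Markov chain and decides at each step whether to pay a terminal cost or to continue. For large state spaces, the cost of continuing is commonly approximated by a linear combination of $s$ features. Tsitsiklis and Van Roy [TV99] showed that the resulting projected Bellman equation has a unique solution, which stochastic approximation can find from one trajectory. Their method was given a matrix gain by Choi and Van Roy [CV06], and a finite-time analysis by Bhandari, Russo, and Singal [BRS18].

For evaluating a fixed policy, the least squares methods of Bradtke and Barto [BB96] and Bertsekas and Ioffe [BI96] use all past data while keeping only $O(s^2)$ running sums. Yu and Bertsekas [YB07] extended least squares to stopping problems, but this property was lost: each change of the parameter requires the past states to be classified again as states at which to stop or to continue. Much of their paper concerns variants that avoid this step. Its cost was later cited by Chen, Devraj, Bušić, and Meyn [CDBM19], whose Zap algorithm aims at optimal asymptotic variance with $O(s^2)$ storage. The same difficulty arises for least squares value iteration in general; see Zanette and Wainwright [ZW22].

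The underlying question is whether *any* method with small memory can learn from as few transitions as least squares Q-learning. We show that the answer is no. With $H=1/(1-\alpha)$, where $\alpha$ is the discount factor, our results are as follows.

- For large $s$ and $s^{17}\le H\le2^{\sqrt s}$, there are problems that least squares Q-learning solves from two regeneration cycles, while every one-pass algorithm with $H/s^{17}$ bits needs $\Omega(s/\log^2H)$ cycles (Prop. 1). The features represent the Q-factors exactly, and the states are fully observed. A loss of $\Omega(s^{1/3}/\log^{4/3}H)$ remains when cycles last only $O(s)$ horizons (Prop. 2).
- A replay buffer of length linear in $H$ removes the loss, for trajectories that return to their initial state and under boundedness and conditioning assumptions (Prop. 3).
- With nearly quadratic memory, the loss is at most $s$ times a logarithm, provided each block of data satisfies a strong monotonicity and noise condition (Prop. 4).

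Experience replay is known to improve particular stochastic approximation methods [BJN20, ACJ21]. Those results concern linear regression and related linear models, and do not give lower bounds for all algorithms with bounded memory. Such lower bounds are known for parity learning [Raz18] and linear regression [SSV19, Ope26], with memory at most quadratic in the dimension. Brown, Bun, and Smith [BBS22] show that certain classification problems require storing much of the sample when the sample is nearly minimal. For linear programs and support vector machines, there are space lower bounds on a fixed adversarial input [AKZ19, ABL20, CGW25]. We know of no earlier lower bound, for optimal stopping or for the projected equation of [TV99], that allows arbitrary polynomial memory in $s$ and a continuing supply of fresh data.

Several of our tools are borrowed. Transmitting a long random table before its key is the idea of Maurer's bounded storage model [Mau92], and we analyze it with the standard indexing argument (cf. [KNR99]). Proposition 2 uses pointer chasing [NW93] and a chain of nearly orthogonal directions in the manner of Nemirovski [Nem94], in a stochastic stream (cf. [CMVW16]). Proposition 4 applies the center of gravity method with the accuracy certificates of [NOR10]. The new steps are the encoding of hidden inequalities as a stopping problem that least squares Q-learning decodes, the constructions that remain hard under repeated sampling, and the sampling bound that is linear in $H$.

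Section 2 describes the model. Section 3 proves the lower bounds, and Section 4 gives the two algorithms and compares them with those bounds.

## 2 Q-Learning with Bounded Memory

Consider a finite Markov chain whose states form one recurrent class. Stopping at $x$ costs $c(x)$. Continuing incurs a cost $g$, whose distribution depends only on the transition. Our examples use two-valued random costs, which can be made deterministic by adding a bit to the state. The optimal Q-factor for continuing is the unique solution of

$$Q^*(x)=E\big[g_0+\alpha\min\{c(x_1),Q^*(x_1)\}\mid x_0=x\big].\tag{1}$$

It is approximated by $\phi(x)'r$, where $\phi(x)\in\Re^s$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_B^2=v'Bv$, and we assume $\|\phi(x)\|\le1$. We denote by $r^*$ the solution of the projected equation of [TV99]. If $Q^*=\phi'\theta$ and the features have rank $s$, then $r^*=\theta$. The symbol $\log$ denotes the logarithm to base 2.

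Along an unstopped trajectory, put $\phi_k=\phi(x_k)$ and $c_k=c(x_k)$. A *block* is an interval $I=[t_1,t_2)$ of times. It is *closed* if $x_{t_1}=x_{t_2}$. Define

$$B_I=\sum_{k\in I}\phi_k\phi_k',\qquad R_I(r)=\sum_{k\in I}\phi_k\big(\phi_k'r-g_k-\alpha\min\{c_{k+1},\phi_{k+1}'r\}\big),$$

and write $B_t,R_t$ when $I=[0,t)$. The least squares Q-learning algorithm of [YB07], with unit stepsize, is

$$r_t=r_{t-1}-B_t^{-1}R_t(r_{t-1}).\tag{2}$$

A zero of $R_I$ is the *batch solution*, called the LSTD analogue in [YB07]. Without a stopping option, $R_t$ is affine, so $O(s^2)$ running sums determine both (2) and the batch solution.

An *$M$-bit algorithm* reads the trajectory once and retains at most $M$ bits between transitions. At each transition it sees both states, their features and stopping costs, and the cost incurred. It may use the time index, a free random string, and unlimited computation. Its output is computed from its final memory.

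The following is a sample path form of the contraction property of [TV99].

**Lemma 1.** *For $r,\bar r\in\Re^s$, let*

$$\Delta_k=\phi_k'(r-\bar r),\qquad e_k=\min\{c_k,\phi_k'r\}-\min\{c_k,\phi_k'\bar r\}.$$

*Then $|e_k|\le|\Delta_k|$, and for every closed block $I$,*

$$(r-\bar r)'\big(R_I(r)-R_I(\bar r)\big)\ \ge\ \max\Big\{\frac1H\sum_{k\in I}\Delta_k^2,\ \frac12\sum_{k\in I}(\Delta_k^2-e_k^2)\Big\}.$$

*Proof.* The function $\min\{c,\cdot\}$ is nonexpansive, which gives the first claim. The left side equals $\sum_k(\Delta_k^2-\alpha\Delta_ke_{k+1})$. Use $2\Delta_ke_{k+1}\le\Delta_k^2+e_{k+1}^2$ and shift the index around the closed block. This gives the lower bound $(1-\frac\alpha2)\sum\Delta_k^2-\frac\alpha2\sum e_k^2$, which dominates both terms on the right. □

Thus a closed block with invertible $B_I$ has a unique batch solution. We call a block *$(\kappa,\epsilon)$-informative* if

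$$(r-r^*)'\big(R_I(r)-R_I(r^*)\big)\ge\kappa|I|\,\|r-r^*\|^2\quad\forall r,\qquad\|R_I(r^*)\|\le\kappa|I|\,\epsilon.\tag{3}$$

These are the usual conditions for an error bound: they imply that the batch solution is within $\epsilon$ of $r^*$. For a closed block with $B_I\succeq\lambda|I|\,\mathrm{Id}$, the first holds with $\kappa=\lambda/H$. The second term in Lemma 1, which is due to stopping, can give a much larger $\kappa$.

## 3 Lower Bounds

### 3.1 Main Results

Throughout this section, $s$ exceeds a suitable absolute constant, and $H$ and $M$ are integers with

$$s^{16}\le H\le2^{\sqrt s},\qquad1\le M\le H/s^{16}.$$

We have not optimized the powers of $s$.

A *test family* is a family of stopping problems with $\alpha=1-1/H$, indexed by $\theta\in\{-1,1\}^s$, with the following properties.

- $Q^*=\phi'\theta$, and $\|\phi\|$, $|c|$, and $|Q^*|$ are at most 1.
- The trajectory starts at a root state and returns to it at fixed intervals, forming independent *cycles*.
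- There are states $z_1,\dots,z_s$ such that $\phi(z_i)$ is the $i$th unit vector and $c(z_i)=0$.

It is optimal to stop at $z_i$ exactly when $\theta_i=1$, and the wrong decision loses at least 1. The decisions at these states therefore amount to a guess of $\theta$.

An algorithm *fails at time $t$* if, for uniformly random $\theta$, its guess after $t$ transitions is wrong in at least $s/8$ coordinates with probability at least $0.9$. The algorithm may know the family. If the guess is the sign of an estimate $r$, then $s/8$ errors imply $\|r-\theta\|\ge\sqrt{s/8}$.

We say that iteration (2) *succeeds by time $2n$* if, started from $r_n=0$, it satisfies for every $\theta$

$$\Pr\big\{\|r_t-\theta\|\le1/s\ \text{ for all }t\ge2n\big\}\ge0.99.$$

**Proposition 1.** *There is a test family, with cycle length $n\le H^2$ and costs $|g|\le\sqrt H$, such that:*

*(a) Iteration (2) succeeds by time $2n$.*

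*(b) Every $M$-bit algorithm fails at time $kn$ for every integer $k\ge0$ with*

$$k\le\frac{s\,\log\big(H/(Ms^{16})\big)}{2\log^2H}.\tag{4}$$

*(c) Each cycle $I$ has $B_I\succeq\frac n{10s}\mathrm{Id}$. It is $(\kappa,1/s)$-informative with probability at least $1-s^{-5}$, where $\kappa\ge1/H$ does not depend on $\theta$.*

For example, fix a positive integer $p$ and take $H=s^{p+17}$. Then every algorithm with $s^p$ bits needs $\Omega(s/\log s)$ times as many transitions as (2).

**Proposition 2.** *There are a test family with cycle length at most $8sH$ and an integer $n$ such that (2) succeeds by time $2n$, while every $M$-bit algorithm fails at all times $t\le c_0\,n\,s^{1/3}/\log^{4/3}H$. Here $c_0>0$ is an absolute constant.*

### 3.2 Encoding Linear Inequalities

We build the chain from *junctions* and *corridors*. A junction is a state with $\phi=0$ and $c=0$. For $\|a\|_1\le1$ and $|b|\le1$, a corridor of length $h$ consists of states $y_1,\dots,y_h$ with

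$$\phi(y_j)=\alpha^{h-j}a,\qquad c(y_j)=\alpha^{h-j}b.$$

It is entered at $y_1$ from a junction, traversed deterministically at zero cost, and left from $y_h$ to the next junction. The entry and exit costs take values $\pm\sigma$, independently given the states, with means

$$-\alpha\min\{c(y_1),\phi(y_1)'\theta\}\qquad\text{and}\qquad a'\theta,$$

respectively. Both means lie in $[-1,1]$.

We use two kinds of corridors.

- A *long corridor* has $h=H$ and satisfies $a'\theta\le b$. We say that it carries the inequality $a'r\le b$, and that it is *tight* if $a'\theta=b$.
- The states $z_1,\dots,z_s$ are corridors of length 1.

The root is a junction. A cycle starts with a zero-cost transition to another junction, passes through a fixed number of long corridors, then through $z_1,\dots,z_s$, and returns to the root. The corridor entered from a junction may be random, with probabilities that depend only on that junction and $\theta$. The state space consists of the states reachable from the root.

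**Lemma 2.** *In every such problem, $Q^*=\phi'\theta$.*

*Proof.* We verify (1). At a junction, the mean entry cost cancels the discounted value of whichever corridor is entered. The initial transition of a cycle has zero cost and leads to a state of value zero. At $y_h$, the right side of (1) is $a'\theta$. At $y_j$ with $j<h$, it is $\alpha\cdot\alpha^{h-j-1}\min\{b,a'\theta\}=\phi(y_j)'\theta$. □

Group the cycles into blocks with a fixed number of cycles each. Let a block have $n$ transitions and $P$ corridors, so that $n\le2PH$, and set

$$\sigma=s\sqrt P.$$

The $2s$ inequalities $\pm r_i\le1$ will be called *box inequalities*.

### 3.3 Convergence of Least Squares Q-Learning

A violated long corridor contributes about $H$ terms to the second sum in Lemma 1, but only one noisy cost to $R_t(\theta)$. The next lemma exploits this imbalance.

**Lemma 3.** *Suppose that $P\le H/s^8$, and that at least half the corridors of each block carry box inequalities, each equally often. Suppose also that, with probability at least $1-1/s$, for all $i\ge1$ and $\delta\in\Re^s$,*

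$$\sum_{\substack{\text{tight long corridors}\\ \text{in the first }i\text{ blocks}}}\big((a'\delta)^+\big)^2\ \ge\ \frac{i\,\|\delta\|^2}{2s^3}.\tag{5}$$

*Then (2) succeeds by time $2n$.*

*Proof.* We have $\sum_{j=0}^{H-1}\alpha^{2j}\ge(1-e^{-2})H/2\ge2H/5$. Each coordinate has at least $P/(2s)$ box corridors per block. Hence

$$B_I\succeq\frac{PH}{5s}\mathrm{Id}\succeq\frac n{10s}\mathrm{Id}\tag{6}$$

for every block, and $B_t\succeq\lambda t\,\mathrm{Id}$ for $t\ge n$, where $\lambda=1/(20s)$.

Use the notation of Lemma 1 with $\bar r=\theta$ and $\delta=r-\theta$. In a tight corridor with $a'\delta>0$, every $e_k$ is zero. Put $\kappa=H/(10s^3n)$. Then (5) gives

$$\sum_{k=1}^t(\Delta_k^2-e_k^2)\ge2\kappa n\lfloor t/n\rfloor\,\|\delta\|^2\ge\kappa t\|\delta\|^2,\qquad t\ge n.\tag{7}$$

Only exits from corridors contribute to $R_t(\theta)$, each by $a(a'\theta-g)$. Thus $R_t(\theta)$ is a martingale, and

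$$E\|R_{in}(\theta)\|^2\le iP\sigma^2.\tag{8}$$

Let $\nu=s^2P/n$. Doob's maximal inequality, applied on the intervals $[2^jn,2^{j+1}n]$, shows that

$$\Pr\{\|R_t(\theta)\|>\nu t\text{ for some }t\ge n\}\le\sum_{j\ge0}\frac{2^{j+1}P\sigma^2}{(2^jn\nu)^2}=\frac4{s^2}.$$

Assume from now on that this event does not occur and that (5) holds.

Let $\delta_t=r_t-\theta$, and evaluate $\Delta_k,e_k$ at $r=r_{t-1}$. By (2),

$$\delta_t=B_t^{-1}\Big(\alpha\sum_{k<t}\phi_ke_{k+1}-R_t(\theta)\Big).$$

Least squares projection is nonexpansive, so

$$\|\delta_t\|_{B_t}\le\Big(\sum_{k=1}^te_k^2\Big)^{1/2}+\nu\sqrt{t/\lambda}.$$

For $t>n$, Eq. (7), together with $\kappa t\ge4$ and $B_{t-1}\preceq t\,\mathrm{Id}$, yields

$$\sum_{k=1}^te_k^2\le\|\delta_{t-1}\|_{B_{t-1}}^2+(2-\kappa t)\|\delta_{t-1}\|^2\le\Big(1-\frac\kappa2\Big)\|\delta_{t-1}\|_{B_{t-1}}^2.$$

Therefore

$$\|\delta_t\|_{B_t}\le(1-\kappa/4)\|\delta_{t-1}\|_{B_{t-1}}+\nu\sqrt{t/\lambda}.$$

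Since $\|\delta_n\|_{B_n}\le\sqrt n$, we obtain for $t\ge2n$

$$\|\delta_t\|\le\frac{e^{-\kappa n/4}}{\sqrt\lambda}+\frac{4\nu}{\kappa\lambda}\le\sqrt{20s}\,e^{-H/(40s^3)}+\frac{800}{s^2}\le\frac1s.\qquad\square$$

### 3.4 Two Information Bounds

We write $d_{TV}$ for total variation distance. In the lower bounds we condition on the algorithm's random string, so the algorithm is deterministic.

**Lemma 4.** *Over at most $s$ blocks, replacing all entry and exit costs by independent fair signs times $\sigma$ changes the joint law of $\theta$ and the data by at most $s^{-1/2}$ in total variation.*

*Proof.* Condition on $\theta$ and the states. Each of the at most $2Ps$ costs has relative entropy at most $\sigma^{-2}$ with respect to a fair one. The total is at most $2/s$, and Pinsker's inequality gives the claim. □

**Lemma 5.** *Let $X_1,\dots,X_W$ be independent, and let $Z$ take at most $2^M$ values. Let $d_j$ be the total variation distance between the law of $(X_j,Z)$ and the product of its marginals. Then*

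$$\frac1W\sum_jd_j\le\sqrt{M/W}.$$

*If $X_j$ is a fair sign, then for either value $b$, $d_j$ is also the distance between the law of $Z$ given $X_j=b$ and the law of $Z$.*

*Proof.* By independence, the mutual informations satisfy $\sum_jI(X_j;Z)\le M\ln2$. Pinsker's inequality gives $2d_j^2\le I(X_j;Z)$, and the Cauchy–Schwarz inequality gives the first claim. For a fair sign, the law of $Z$ is the midpoint of its two conditional laws, so it is at the same distance from each. □

In both constructions we will pass to an experiment in which, with high probability, at least $s/2$ coordinates of $\theta$ are independent fair signs given the output. By Hoeffding's inequality, the output then has at least $s/8$ errors, except with probability at most $e^{-s/16}$.

### 3.5 Proof of Proposition 1

Let $w=\lfloor\log(H/s^{10})\rfloor$ and $N=2^w$, so that

$$H/(2s^{10})\le N\le H/s^{10}.$$

On leaving the root, the chain draws a uniformly random set $J\subset\{1,\dots,s\}$ of size $w$. It then passes through long corridors in the following order.

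1. *Tables.* For each $i\notin J$ in turn, and for each $u\in\{-1,1\}^J$ in a fixed order, there is a corridor carrying
$$\frac1{w+1}\Big(\sum_{j\in J}u_jr_j-f_i(u)\,r_i\Big)\le\frac{w-1}{w+1}.\tag{9}$$
Here $f_i(\theta_J)=\theta_i$, and every other $f_i(u)$ is a fresh fair sign. We call $f_i$ a table and $f_i(\theta_J)$ its planted entry.
2. *Key.* For each $j\in J$, there is a corridor carrying $-\theta_jr_j\le-1$.
3. *Box.* Each box inequality is carried $N$ times.

A junction records only the position in the cycle and, until the key has been passed, the set $J$. A corridor state records in addition its own inequality. This defines a Markov chain whose states can be shown to the algorithm.

All these inequalities hold at $\theta$. In particular, (9) is tight for $u=\theta_J$, and for any other $u$ we have $\sum_ju_j\theta_j\le w-2$.

*Parts (a) and (c).* Take one cycle as a block. Then $P\le4sN\le H/s^8$, which gives $n\le H^2$ and $\sigma\le\sqrt H$. At least half the corridors carry box inequalities.

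Given $\delta$, let $v$ be the largest value of $(a'\delta)^+$ among the tight long corridors of a cycle. The box gives $\theta_i\delta_i\le v$ for all $i$. The key gives $-\theta_j\delta_j\le v$ for $j\in J$. For $i\notin J$, the planted entry gives

$$-\theta_i\delta_i\le(w+1)v-\sum_{j\in J}\theta_j\delta_j\le(2w+1)v.$$

Thus $\|\delta\|^2\le s(2w+1)^2v^2\le2s^3v^2$. So (5) always holds, and Lemma 3 proves (a).

The bound on $B_I$ is (6). Lemma 1 and the first inequality of (7), applied to one cycle, give the first condition in (3) with

$$\kappa=\frac H{10s^3n}\ge\frac{s^5}{20H}\ge\frac1H.$$

By (8), the second condition with $\epsilon=1/s$ fails with probability at most $P\sigma^2s^2/(\kappa n)^2\le100s^{-6}$. This proves (c).

*Part (b).* By (4), $kw\le s/2$. Use Lemma 4 to make the costs fair. Number the tables of the first $k$ cycles chronologically. Let $\mathcal E_h$ be the experiment in which the first $h$ tables are entirely random and the remaining ones are planted. Its *outcome* consists of $\theta$, the sets $J_1,\dots,J_k$, and the final memory.

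We compare $\mathcal E_{h-1}$ with $\mathcal E_h$. Suppose table $h$ is $f_i$ in cycle $l$, and put $J=J_l$ and $K=J_1\cup\dots\cup J_{l-1}$. In both experiments, the data preceding this table depend on $\theta$ only through $\theta_K$.

Condition on those data, on all the sets, and on the coordinates of $\theta$ outside $J$. Then $\theta_i$ is fixed, and $\theta_J$ is uniform on a set $\mathcal U$ of size $N2^{-|J\cap K|}$. Let $Z$ be the memory after reading an entirely random table $f$. Given $\theta_J=u$, the memory after table $h$ has the law of $Z$ in $\mathcal E_h$, and the law of $Z$ given $f(u)=\theta_i$ in $\mathcal E_{h-1}$. By Lemma 5, applied to $(f(u))_{u\in\mathcal U}$, the average distance between these laws is at most $\sqrt{M/|\mathcal U|}$.

Given $\theta$, the sets, and this memory, the rest of the run has the same law in both experiments. Their outcomes therefore satisfy

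$$d_{TV}\le\Big(\frac MN\,E\,2^{|J\cap K|}\Big)^{1/2}.$$

Given $K$, we have

$$E\,2^{|J\cap K|}=\sum_{A\subset K}\Pr\{A\subset J\}\le(1+w/s)^{|K|}\le e^{kw^2/s}\le\frac H{Ms^{16}},$$

where the last step uses (4). Hence $d_{TV}\le\sqrt2/s^3$. There are at most $s^2$ tables, so removing every planted entry changes the law of the outcome by at most $\sqrt2/s$.

In the last experiment, the data depend on $\theta$ only through the at most $kw\le s/2$ coordinates in the keys. The algorithm therefore makes at least $s/8$ errors in the original experiment with probability at least

$$1-e^{-s/16}-\sqrt2/s-s^{-1/2}\ge0.9.\qquad\square$$

### 3.6 Proof of Proposition 2

Keep the same $N$, and let

$$L=\big\lfloor(s/(72\ln H))^{1/3}\big\rfloor\ge4.$$

Divide the coordinates into $L$ groups whose sizes differ by at most one, in nondecreasing order of size. Each size lies between $36L^2\ln H$ and $2s/L$. For a sign vector $u$, let $D_i(u,r)$ be the average of $1-u_jr_j$ over group $i$.

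A cycle carries each box inequality once, followed by $L$ *links*. Link 1 is $\frac13D_1(\theta,r)\le0$. For $i\ge2$, link $i$ is

$$\tfrac13\big(D_i(u,r)-(1+1/L)\,D_{i-1}(u,r)\big)\le0,\tag{10}$$

where $u$ is a sign vector on groups $i-1$ and $i$. Independently, with probability $1/N$, the link is *marked*, and then $u$ agrees with $\theta$. Otherwise $u$ is uniform, conditioned on (10) holding at $\theta$.

A state records only its position and its inequality. Each link has $\|a\|_1\le1$ and $|b|\le1$. A cycle has $3s+L$ corridors, and hence at most $8sH$ transitions.

*Success of (2).* Let a block consist of $q=\lceil40N\ln s\rceil$ cycles. Then $P\le H/s^8$, and at least half the corridors carry box inequalities. By the Chernoff bound, a given link is marked fewer than $i$ times in the first $i$ blocks with probability at most $s^{-5i}$. Outside an event of probability $2s^{-4}$, this happens for no link and no $i$.

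Let $\delta=r-\theta$, and let $v$ be the largest value of $(a'\delta)^+$ among the tight box inequalities and the $L$ links with $u=\theta$. Induction along the links gives $D_i(\theta,r)\le3eLv\le9Lv$. Also $1-\theta_jr_j\ge-v$ for all $j$. The $\ell_1$ norm of $\delta$ on each group is therefore at most $(2s/L)(9L+2)v\le22sv$. Thus

$$\|\delta\|^2\le484Ls^2v^2\le2s^3v^2.$$

This gives (5), so Lemma 3 applies.

*Failure with $M$ bits.* Divide the cycles into *windows* of $W=\lfloor N/s^2\rfloor$ cycles. Let $T$ be the least multiple of $W$ that is at least $NL/100$, so that $T\le NL/50$. It suffices to prove failure after $T$ cycles, because $T/q\ge c_0s^{1/3}/\log^{4/3}H$ and an algorithm may ignore data.

First make the costs fair, using Lemma 4. Next, remove the conditioning on unmarked links. A uniform $u$ satisfies (10) at $\theta$ whenever

$$D_i(u,\theta)\le1+\frac1{3L}\qquad\text{and}\qquad D_{i-1}(u,\theta)\ge1-\frac1{3L}.$$

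By Hoeffding's inequality, this fails with probability at most $2/H^2$. There are at most $H$ links, so the change in total variation is at most $2/H$.

The probability that some window has two marks is at most $(T/W)(WL/N)^2\le1/s$. Exclude this event, and condition on the *pattern*: which windows have a mark, and at which link. The marked cycles are then independent and uniform within their windows.

Define a counter $j$, initially 1, that increases by one after each window containing a mark at link $j+1$. Call a mark at link $i$ *premature* if $i>j+1$ at the start of its window. We erase premature marks in chronological order, replacing each marked vector by an independent uniform one.

Consider one such mark, at link $i$, after the earlier ones have been erased. The preceding data depend only on groups $1,\dots,j$ of $\theta$. Hence the restriction $X$ of $\theta$ to groups $i-1$ and $i$ is uniform and independent of those data. Condition on those data, on the other coordinates of $\theta$, and on the other links of the window.

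Let $X_1,\dots,X_W$ be the vectors shown at link $i$ in this window, and let $Z$ be the memory at its end. With or without the mark, these vectors are independent and uniform. With the mark, $X$ equals one of them, at an independent uniform position. Without it, $X$ is independent of $Z$. By Lemma 5, the two laws of $(X,Z)$ differ by at most

$$\sqrt{M/W}\le2/s^2.$$

Given $\theta$, $Z$, and the pattern, the rest of the run has the same law in both cases. The expected number of marks is at most $TL/N\le s$. All erasures together therefore change the joint law of $\theta$, the pattern, and the output by at most $2/s$.

Finally, the expected total increase of the counter is at most $T/N\le L/50$. By Markov's inequality, it is less than $L/4$ with probability at least $0.92$. In that case the data of the last experiment involve fewer than $L/2$ groups of $\theta$, and so at most $s/2$ coordinates. The probability of at least $s/8$ errors in the original experiment is thus $0.92-O(s^{-1/2})$ or more, which exceeds $0.9$. □

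## 4 Algorithms with Reduced Memory

The results of this section do not assume that the features represent $Q^*$ exactly.

### 4.1 A Buffer of Length Linear in the Horizon

Consider a closed block $[0,t)$, and write $\mathbb E$ for the average over its indices $k$. Since $\min\{c,q\}=q-(q-c)^+$,

$$\tfrac1tR_t(r)=Ar-\bar g+\alpha\,\mathbb E\big[\phi_k(\phi_{k+1}'r-c_{k+1})^+\big],$$

where $A=\mathbb E[\phi_k(\phi_k-\alpha\phi_{k+1})']$ and $\bar g=\mathbb E[\phi_kg_k]$.

The algorithm keeps the running sums for $A$ and $\bar g$, together with $m$ independent uniformly sampled transitions. To obtain these in one pass, it overwrites each slot with the $k$th transition with probability $1/k$. Writing $\widehat{\mathbb E}$ for the sample average, it returns the zero of

$$\widetilde R(r)=Ar-\bar g+\alpha\,\widehat{\mathbb E}\big[\phi_k(\phi_{k+1}'r-c_{k+1})^+\big].$$

A direct contraction argument would multiply the sampling error by $H$ and require $m$ of order $H^2$. The proof below saves a factor $H$ because the transitions that cause sampling error also increase the monotonicity of $\widetilde R$.

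**Proposition 3.** *Let $[0,t)$ be a closed block with $B_t\succeq\lambda t\,\mathrm{Id}$, $\lambda>0$, and let $\hat r$ be its batch solution. Let $Y\ge\epsilon>0$ satisfy $\phi_k'\hat r-c_k\le Y$ for all $k$. If*

$$m\ge\frac{84\,sHY^2}{\lambda\epsilon^2\eta},$$

*then with probability at least $1-\eta$ over the sampling, $\widetilde R$ has a unique zero, and this zero is within $\epsilon$ of $\hat r$.*

*Proof.* Put

$$\mu=\lambda/H,\qquad y_k=(\phi_{k+1}'\hat r-c_{k+1})^+,\qquad\omega_k=y_k/Y\in[0,1],\qquad u_k=\phi_k-\phi_{k+1},$$

and define

$$U=\mu\,\mathrm{Id}+\mathbb E[u_ku_k'],\qquad V=\mu\,\mathrm{Id}+\mathbb E[\omega_k\phi_k\phi_k'],\qquad z=(\widehat{\mathbb E}-\mathbb E)[\phi_ky_k].$$

Let $\widehat U,\widehat V$ be the same matrices with $\widehat{\mathbb E}$ in place of $\mathbb E$.

The expected squared Frobenius norm of $U^{-1/2}(\widehat U-U)U^{-1/2}$ is at most

$$\frac1m\mathbb E\big[(u_k'U^{-1}u_k)^2\big]\le\frac{4s}{\mu m}.$$

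The corresponding bound for $V$ is $s/(\mu m)$. Since $y_k^2\le Y^2\omega_k$, we also have $E\|z\|_{V^{-1}}^2\le sY^2/m$. By Markov's inequality, the three relations

$$\widehat U\preceq\tfrac32U,\qquad\widehat V\succeq\tfrac12V,\qquad\|z\|_{V^{-1}}<\epsilon\sqrt\mu/8\tag{11}$$

hold except with probability at most $(16+4+64Y^2/\epsilon^2)\,s/(\mu m)\le\eta$. Assume that they hold.

For any $r,\bar r$, let $\delta=r-\bar r$, $p_k=\phi_k'\delta$, and $q_k=\phi_{k+1}'\delta$. Write

$$(\phi_{k+1}'r-c_{k+1})^+-(\phi_{k+1}'\bar r-c_{k+1})^+=\beta_kq_k,\qquad\beta_k\in[0,1],$$

with $\beta_k=1$ when $q_k=0$. Because the block is closed,

$$\delta'A\delta=(1-\alpha)\,\mathbb E[p_k^2]+\tfrac\alpha2\,\mathbb E[(p_k-q_k)^2].$$

Completing a square shows that $pq\ge p^2/4-(p-q)^2/3$ for all real $p,q$. The first relation in (11) gives

$$\widehat{\mathbb E}[(p_k-q_k)^2]\le\tfrac32\,\mathbb E[(p_k-q_k)^2]+\tfrac\mu2\|\delta\|^2.$$

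Combining these three facts,

$$\delta'\big(\widetilde R(r)-\widetilde R(\bar r)\big)=\delta'A\delta+\alpha\,\widehat{\mathbb E}[\beta_kp_kq_k]\ \ge\ \tfrac56\mu\|\delta\|^2+\tfrac\alpha4\,\widehat{\mathbb E}[\beta_kp_k^2].\tag{12}$$

Thus $\widetilde R$ is Lipschitz and strongly monotone, so it has a unique zero.

Now take $\bar r=\hat r$ and $\|\delta\|=\epsilon$. If $y_k>0$, then either $\beta_k=1$ or $\beta_k=y_k/|q_k|\ge y_k/Y$. Hence $\beta_k\ge\omega_k$ for all $k$, and the right side of (12) is at least

$$\tfrac\alpha4\|\delta\|_{\widehat V}^2\ge\tfrac\alpha8\|\delta\|_V^2.$$

Since $\widetilde R(\hat r)=\alpha z$, we obtain

$$\delta'\widetilde R(\hat r+\delta)\ge\alpha\|\delta\|_V\big(\tfrac18\|\delta\|_V-\|z\|_{V^{-1}}\big)>0.$$

By monotonicity, $\delta'\widetilde R(\hat r+\tau\delta)>0$ for every $\tau\ge1$. The zero therefore lies within $\epsilon$ of $\hat r$. □

**Remark 1.** Suppose $|g|,|c|\le\Gamma$ and $\|\hat r\|\le\rho$. Keeping each number to $O\big(\log(2stH(\rho+\Gamma+\epsilon)/(\lambda\epsilon))\big)$ bits changes $\widetilde R$ by at most $\mu\epsilon/3$ on the ball of radius $\rho+\epsilon$. By (12), minimizing the norm of the rounded map over that ball adds at most $\epsilon$ to the error.

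### 4.2 Nearly Quadratic Memory

The second algorithm stores no transitions. It uses each block for one cutting plane.

**Proposition 4.** *Let $\|r^*\|\le\rho$, $0<\epsilon\le\rho$, and $|g|,|c|\le\Gamma$. Suppose the trajectory begins with*

$$K=\big\lceil3s\ln\big(14\rho^2/(\kappa\epsilon^2)\big)\big\rceil$$

*consecutive $(\kappa,\epsilon)$-informative blocks, each of length at most $n$, where $0<\kappa\le2$. Given these parameters and the block boundaries, an algorithm with $O(s^2\Lambda^2)$ bits finds $r$ with $\|r-r^*\|\le2\epsilon$. Here $\Lambda=\log\big(2+sn(\rho+\Gamma)/(\kappa\epsilon)\big)$.*

*Proof.* Let $\bar R_i=R_{I_i}/|I_i|$ be the normalized map of block $i$, and let $C_0$ be the ball of radius $\rho$ about the origin. During block $i$, let $r_i$ be the centroid of $C_{i-1}$. Accumulate a rounded vector $G_i$ with $\|G_i-\bar R_i(r_i)\|\le\kappa\epsilon^2/(2\rho)$, and set

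$$C_i=C_{i-1}\cap\{r:G_i'(r-r_i)\le0\}.$$

The vectors $G_i$ determine all the sets and centroids. They, the current running sum, and a counter fit in $O(s^2\Lambda^2)$ bits. Each $\bar R_i$ is 2-Lipschitz, so (3) gives $\|G_i\|\le7\rho$.

We claim that every $r\in C_0$ satisfies $\min_iG_i'(r_i-r)\le\kappa\epsilon^2$. Otherwise all $G_i$ are nonzero, and $C_K$ contains $r+\beta(C_0-r)$ with $\beta=\kappa\epsilon^2/(14\rho^2)$. By Grünbaum's theorem [Grü60], a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. We would then have $\beta^s\le(1-1/e)^K$, contrary to the choice of $K$.

By the minimax theorem, there is a probability vector $p$, determined by the stored vectors, such that

$$\sum_ip_iG_i'(r_i-r)\le\kappa\epsilon^2\qquad\forall r\in C_0.$$

The algorithm returns $\sum_ip_ir_i$. Let $d=\sum_ip_i\|r_i-r^*\|$. Taking $r=r^*$, and using (3), Jensen's inequality, and the rounding bound, we get

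$$\kappa(d^2-\epsilon d)\le\sum_ip_i\bar R_i(r_i)'(r_i-r^*)\le2\kappa\epsilon^2.$$

Hence $d\le2\epsilon$, and the output is within $d$ of $r^*$. □

### 4.3 Comparison with the Lower Bound

By Prop. 1(c), both algorithms apply with high probability to the family of Prop. 1. For Prop. 3, take $\lambda=1/(10s)$, $Y=3$, $\epsilon=1/s$, and $\eta=0.05$. For Prop. 4, take $\rho=\sqrt s$ and $\epsilon=1/s$, so that $\Lambda=O(\log H)$. For $s^{17}\le H\le2^{\sqrt s}$, the number of cycles needed to recover the optimal decisions at $z_1,\dots,z_s$ with probability $0.9$ is therefore as follows, where $C$ is an absolute constant.

| Memory in bits | Number of cycles |
|---|---|
| at most $H/s^{17}$ | $\Omega(s\log s/\log^2H)$ are necessary |
| at least $Cs^2\log^2H$ | $O(s\log H)$ suffice |
| at least $Cs^5H\log H$ | one suffices |

Thus the memory in Prop. 3 cannot be reduced to $H^{1-\gamma}\mathrm{poly}(s)$ bits for any fixed $\gamma>0$. The factor $s$ in Prop. 4 is optimal up to logarithms, even if the memory is raised to an arbitrary fixed polynomial in $s$ and $\Lambda$.

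The lower bound applies to finite-precision implementations of the methods of [TV99], [CV06], and [CDBM19], to the windowed variants of [YB07], and to every replay rule, whenever their total storage is within the stated limit. It concerns the time needed to become accurate, so it does not conflict with results on asymptotic variance.

**Remark 2.** Some noise or approximation error is needed for such a separation. Consider a closed block with invertible $B_t$ on which $\phi_k'r^*=g_k+\alpha\min\{c_{k+1},\phi_{k+1}'r^*\}$ for all $k$. Then $r^*$ is a common zero of the quadratic polynomials

$$(\phi_k'r-g_k-\alpha c_{k+1})(\phi_k'r-g_k-\alpha\phi_{k+1}'r),$$

and a basis for their span can be maintained by storing $O(s^2)$ transitions. For any common zero $r$, the differences $\Delta_k=\phi_k'(r-r^*)$ satisfy $\Delta_k\ge\alpha\min\{0,\Delta_{k+1}\}$. Around a closed block, this forces all $\Delta_k\ge0$. So $r^*$ is the unique common zero minimizing $(\sum_k\phi_k)'r$, and in exact arithmetic it can be recovered in one pass.

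## 5 Conclusions

We have shown that the storage overhead of least squares Q-learning is inherent to the stopping problem. For policy evaluation, $O(s^2)$ running sums reproduce the least squares estimate. With a stopping option, and in the range of parameters considered, a one-pass method needs memory of the order of the horizon, up to powers of $s$, to match it in the worst case. Below that threshold and above nearly quadratic memory, the worst-case loss on informative blocks is a factor $s$, up to logarithms.

The lower bounds do not cover algorithms that can regenerate the same trajectory from a simulator seed, and Prop. 4 does not bound computation time. Two questions remain open: the exact power of $s$ in the memory threshold, and the exact loss for short cycles, where Prop. 2 gives only $s^{1/3}$ up to logarithms.
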